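\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hb}{\mathsf{h}}
\newcommand{\Cu}{C_{\mathrm{unif}}}
\newcommand{\Cl}{C_{\mathrm{lin}}}
\newcommand{\Cg}{C_{\mathrm{gu}}}
\DeclareMathOperator{\BDC}{BDC}
\DeclareMathOperator{\Iso}{Iso}
\DeclareMathOperator{\red}{red}
\DeclareMathOperator{\KL}{KL}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{conj}[thm]{Conjecture}

\begin{document}

\title{On Linear and Geometrically Uniform Codes\\ for the Deletion Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether highly symmetric codes can achieve the capacity of the binary deletion channel. A binary code is geometrically uniform if the Hamming isometries that preserve it act transitively on its codewords; linear codes, their cosets and $\mathbb{Z}_4$-linear codes are examples. We prove that, for every sufficiently small deletion probability $d>0$, no family of geometrically uniform codes achieves the capacity, even under the average error criterion. As $d\to0$, the best such codes fall short by $(\kappa+o(1))d^2$, where $\kappa\approx1.15$ bits is explicit, and so do the best linear codes. We also prove that, for every $d\in(0,1)$, suitable linear codes exceed the information rate of the uniform input, which is impossible on a binary-input memoryless channel. As $d\to0$, the largest excess available to linear codes is $d^{3+o(1)}$.
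\end{abstract}

\begin{IEEEkeywords}
deletion channel, linear codes, geometrically uniform codes, channel symmetries, permutation groups.
\end{IEEEkeywords}

\section{Introduction}
On the binary symmetric channel (BSC), every translation of the input space is a symmetry, and linear codes achieve the capacity \cite{elias}. The binary deletion channel (BDC), which deletes each bit independently with probability $d$, has almost no symmetries. Following a remark of Mitzenmacher, Pernice \cite{pernice} formalized this using the channel groups of Polyanskiy \cite{polyanskiy}. He conjectured that each orbit of the group of the BDC has at most four words, and offered this as a reason why the channel is hard to analyze. The conjecture is true, and follows quickly from the known automorphisms of the subsequence order \cite{est} (see Proposition~\ref{prop:four}). However, a small group only shows that one method of analysis is unavailable. In this paper, we take up the operational question behind it: does the asymmetry of the channel force its best codes to be asymmetric?

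We show that it does when $d$ is small. Call a code \emph{geometrically uniform} \cite{forney} if any codeword can be carried to any other by a symmetry of the BSC that preserves the code. Let $\Cg$ and $\Cl$ be the best rates of geometrically uniform codes and of binary linear codes on the BDC, with vanishing average error probability and unrestricted decoding. Let $C$ be the capacity, and $\Cu$ the information rate of the uniform input. We prove that
\[
\Cu(d)<\Cl(d)\le\Cg(d)<C(d),
\]
where the first inequality holds for all $d\in(0,1)$, and the last for all sufficiently small $d>0$. We also find the size of both gaps as $d\to0$:
\[
\Cl(d)-\Cu(d)=d^{3+o(1)},\qquad C(d)-\Cg(d)=(\kappa+o(1))d^2 .
\]
We do not settle whether $\Cg(d)<C(d)$ for larger $d$.

As far as we know, no gap between $\Cl$ and $C$ had been established at any deletion probability. The known limits on linear deletion codes, namely the rate $1/2$ barrier of Abdel-Ghaffar, Ferreira and Cheng \cite{afc} and the bounds of Cheng, Guruswami, Haeupler and Li \cite{cghl}, concern worst-case errors. They exhibit one confusable pair of codewords, which does not constrain the average error. Capacity-achieving polar codes for the BDC \cite{polar} use nonlinear shaping, and our result shows that some nonlinearity is necessary for small $d$. The expansion of $C(d)$ to second order is due to Kanoria and Montanari \cite{km}. We rederive the form of it that we need, and our contribution concerns $\Cg$ and $\Cl$.

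The closest classical result is that linear codes can miss the capacity of asymmetric memoryless channels \cite{ahlswede}. For binary inputs the reason is simple: each coordinate of a linear code is uniform or constant, so the code cannot beat the uniform input. On the BDC this conclusion is false. A linear code can bias its local statistics through sparse parity checks, and pay very little output entropy for them, because deletions blur their positions. Our converse therefore has two parts. First, a good geometrically uniform code of high rate is \emph{exactly} uniform on most short windows, so that its bias is concentrated on few positions. Second, a concentrated bias that is large enough to reach capacity remains visible through the blurring, and costs more than it gains. The first part rests on permutation group theory and polynomial anti-concentration. The second part, and the matching construction, adapt the change-of-measure and two-replica methods used for directed polymers (see, e.g., \cite{lacoin}). The link between polymers and the BDC is developed by Jeong and Pernice \cite{jp}.

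\section{Definitions}
\subsection{Notation and Elementary Definitions}
We write $[n]=\{1,\dots,n\}$ and $x_i^j=x_i\dots x_j$. Logarithms are natural, so rates are in nats, and $\hb$ is the binary entropy function. The letter $U$ denotes a uniformly random binary word, whose length is clear from the context.

\begin{defn}
Let $d\in(0,1)$, and let $\omega_1,\omega_2,\dots$ be independent Bernoulli$(d)$ variables. The word $\BDC x$ is obtained from $x$ by deleting each $x_i$ with $\omega_i=1$. For inputs of length $n$, we set
\[
C(d)=\lim_{n\to\infty}\frac1n\max_X I(X;\BDC X),\qquad
\Cu(d)=\lim_{n\to\infty}\frac1n I(U;\BDC U).
\]
\end{defn}
By Dobrushin's theorem \cite{dobrushin}, $C(d)$ is the capacity. We write $\tO(t)$ for a quantity of absolute value at most $t\log^K(1/d)$ for all small $d$, with $K$ an absolute constant. The symbols $o(n)$ and $o_n(1)$ refer to $n\to\infty$ with $d$ fixed. Note that
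\begin{equation}\label{eq:crude}
\tfrac1n I(U;\BDC U)\ge(1-d)\log2-\hb(d)=\log 2-\tO(d).
\end{equation}

We use two standard inequalities for relative entropy. Shearer's inequality says that, if weights $\alpha_A\ge0$ on subsets of $[n]$ satisfy $\sum_{A\ni i}\alpha_A\le1$ for every $i$, then
\begin{equation}\label{eq:shearer}
\sum_A\alpha_A\KL(X_A\|U_A)\le\KL(X\|U).\tag{S}
\end{equation}
The Donsker--Varadhan inequality says that, for any real function $\Phi$,
\begin{equation}\label{eq:dv}
\E\Phi(X)\le\KL(X\|X')+\log\E e^{\Phi(X')}.\tag{DV}
\end{equation}

\subsection{Symmetries of Channels and Codes}
The channel group of \cite{pernice,polyanskiy} consists of the length-preserving bijections $g$ of $\{0,1\}^*$ for which there is a bijection $h$ of $\{0,1\}^*$ that, for every $x$, carries the output law of $gx$ to that of $x$. We prove the following in the appendix; it is not used elsewhere.

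\begin{prop}\label{prop:four}
For $d\in(0,1)$, the channel group of the BDC is the group of order four generated by reversal and complementation.
\end{prop}

For the BSC, the corresponding group at blocklength $n$ is the group $\Iso_n$ of Hamming isometries, generated by coordinate permutations and translations. It acts both on words and on coordinates. We say that an isometry \emph{moves} a coordinate if it flips it or sends it elsewhere.

\begin{defn}
A code $\CC\subseteq\{0,1\}^n$ is \emph{geometrically uniform} if it is an orbit of a subgroup of $\Iso_n$. The \emph{redundancy} of any nonempty $\CC\subseteq\{0,1\}^n$ is $\red(\CC)=\log(2^n/|\CC|)$.
\end{defn}

\begin{defn}
The error probability of a code is that of the best decoder when a uniform codeword is sent over the BDC. We let $\Cg(d)$ be the supremum of the limiting rates of sequences of geometrically uniform codes whose lengths tend to infinity and whose error probabilities tend to zero. We define $\Cl(d)$ in the same way for linear subspaces of $\F_2^n$.
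\end{defn}
A linear code is an orbit of a group of translations, so $\Cl\le\Cg\le C$.

\section{Separation Theorems}
Let
\[
c=\frac12\sum_{\ell\ge1}2^{-\ell}\ell\log\ell,\qquad
\kappa=\frac14\sum_{\ell\ge1}2^{-\ell}(\ell\log\ell-c\ell)^2 .
\]
Numerically, $\kappa\approx0.799$ nats, or $1.153$ bits.

\begin{thm}\label{thm:main}
As $d\to0$,
\[
\Cg(d)=\Cu(d)+o(d^2),\qquad\text{whereas}\qquad C(d)=\Cu(d)+\kappa d^2+o(d^2).
\]
In particular, there is $d_0>0$ such that $\Cl(d)\le\Cg(d)<C(d)$ for all $0<d<d_0$.
\end{thm}

\begin{thm}\label{thm:linear}
For every $d\in(0,1)$ we have $\Cl(d)>\Cu(d)$. As $d\to0$,
\[
\Omega(d^3)\le\Cl(d)-\Cu(d)\le\tO(d^3).
\]
\end{thm}

Sections~\ref{sec:groups} and~\ref{sec:info} contain the two parts of the converse, and Section~\ref{sec:upper} combines them. The lower bounds on $\Cl$, which also give $\Cg\ge\Cu$, are proved in Section~\ref{sec:examples}. The results on linear codes do not depend on Section~\ref{sec:groups}.

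\section{Local Uniformity Theorem}\label{sec:groups}
\begin{thm}\label{thm:local}
For every $\ell$ there is $K_\ell$ with the following property. Fix $d\in(0,1/e]$ and $\delta\in(0,1]$. Let $X$ be uniform on a geometrically uniform code of length $n$, redundancy at most $\delta n$, and error probability at most $1/4$. Then $X_i^{i+\ell-1}$ is exactly uniform on $\{0,1\}^\ell$ for all but
\[
K_\ell\,\big(\delta\log(1/d)\big)^{3/5}\,n+o(n)
\]
indices $i$.
\end{thm}

For a nonempty $A\subseteq[n]$, let $\chi_A(x)=\prod_{i\in A}(-1)^{x_i}$. Given $G\le\Iso_n$, we call $A$ \emph{$G$-orientable} if no $g\in G$ satisfies $\chi_A\circ g=-\chi_A$. This property passes to subgroups of $G$ and to $G$-translates of $A$. The theorem follows from two propositions.

\begin{prop}\label{prop:reduce}
A code as in Theorem~\ref{thm:local} is preserved by a solvable group $S\le\Iso_n$ that has an orbit of redundancy at most
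$\big(\delta+(10\,\delta\log(1/d))^{2/3}\big)n+o(n)$.
\end{prop}

\begin{prop}\label{prop:solvable}
Let $S\le\Iso_n$ be solvable, with an orbit of redundancy $r$. Then any family of disjoint $S$-orientable sets of size at most $\ell$ has $O_\ell(n^{1/10}r^{9/10})$ members.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
A nonuniform window contains a nonempty set $A$ with $\E\chi_A(X)\ne0$. This set is orientable for every group that preserves the code. Windows whose starting points are congruent modulo $\ell$ are disjoint, so we may apply Proposition~\ref{prop:solvable} to each residue class, with the group given by Proposition~\ref{prop:reduce}.
\end{proof}

The proof of Proposition~\ref{prop:reduce} is in the appendix. For Proposition~\ref{prop:solvable}, we first measure the cost of a single orientable set. We use a theorem of Razborov and Viola \cite{rv} (see also \cite[Theorem 1.3]{mnv}): if a multilinear polynomial of degree $j$ has nonzero coefficients on $q$ disjoint monomials of degree $j$, then it takes any given value on at most an $O(q^{-1/(j2^{j+1})})$ fraction of $\{\pm1\}^n$.

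\begin{lem}\label{lem:lo}
For every $\ell$ there is a nondecreasing function $\Lambda_\ell:[1,\infty)\to(0,\infty)$, tending to infinity, with the following property. Suppose that $A$ is $G$-orientable, $|A|\le\ell$, and some coordinate of $A$ has a $G$-orbit of size at least $t$. Then $\red(Gx)\ge\Lambda_\ell(t)$ for every word $x$.
\end{lem}
\begin{proof}
Let $\Lambda_\ell(t)$ be the infimum of these redundancies over all $n,G,A,x$. The polynomial $P=\sum_{g\in G}\chi_A\circ g$ is constant on $Gx$. By orientability its terms do not cancel, so its monomials are exactly the translates of $A$. A nonzero multilinear polynomial of degree at most $\ell$ is nonzero on at least a $2^{-\ell}$ fraction of the cube. Applied to $P-P(x)$, this gives $\Lambda_\ell(1)\ge2^{-\ell}$.

We show that $\Lambda_\ell\to\infty$ by induction on $\ell$. Fix $s$ and let $t\ge2s$. There are two cases.
\begin{enumerate}
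\item Every coordinate of $A$ has an orbit of size at least $s$. Then a random translate of $A$ contains a given coordinate with probability at most $\ell/s$. Every translate meets a maximal disjoint family of translates, so such a family has at least $s/\ell^2$ members. By the Razborov--Viola theorem, $\red(Gx)\ge\Omega_\ell(\log s)-O_\ell(1)$.
\item Some $i\in A$ has an orbit of size less than $s$; this cannot happen if $\ell=1$. The subgroup $G'$ of elements that do not move $i$ has index at most $2s$. The set $A\setminus\{i\}$ is $G'$-orientable, and one of its coordinates has a $G'$-orbit of size at least $t/(2s)$. Since $Gx$ is a union of at most $2s$ orbits of $G'$, we get $\red(Gx)\ge\Lambda_{\ell-1}(t/(2s))-\log(2s)$.
\end{enumerate}
Now let $t\to\infty$, and then $s\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:solvable}]
Let $A_1,\dots,A_\nu$ be the family, with $\nu\ge1$, and let $\red(Sx)=r$. For $g$ uniform in $S$, give coordinate $i$ the weight $w(i)=\sum_j\pr(i\in gA_j)$, and extend $w$ additively to sets. Then $w(i)\le1$, the weight is constant on coordinate orbits, and the total weight $W$ lies in $[\nu,\ell\nu]$. By Lemma~\ref{lem:lo}, there is $M_0=M_0(\ell)\ge1$ such that
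\begin{equation}\label{eq:M0}
\frac{\Lambda_\ell(t)}{\min(t,M)}\ge\frac{81\ell}{M}\qquad\text{for all }t\ge1,\ M\ge M_0 .
\end{equation}

Suppose first that every coordinate orbit of a subgroup $N\le S$ has weight at most $M$, where $M\ge M_0$. Let $X$ be uniform on $Nx$. For each pair $(g,j)$, let $B$ be the union of the $N$-orbits that meet $gA_j$, and let $t$ be the largest size of these orbits. Lemma~\ref{lem:lo}, applied to the action of $N$ on $\{0,1\}^B$, gives $\KL(X_B\|U_B)\ge\Lambda_\ell(t)$. Assign to $B$ the coefficient $1/(|S|\min(t,M))$. A coordinate in an $N$-orbit $O$ is then covered with total coefficient at most $w(O)/\min(|O|,M)\le1$. By \eqref{eq:shearer} and \eqref{eq:M0},
\begin{equation}\label{eq:redN}
\red(Nx)\ge81\ell\nu/M .
\end{equation}

Next we find such a subgroup of small index. On each coordinate orbit of $S$, fix a maximal chain of invariant partitions. The parts form a forest. The stabilizer of a nonsingleton part $B$ acts on its $b(B)$ children as a primitive solvable group, and by the theorem of P\'alfy and Wolf \cite{palfy,wolf}, such a group has order at most $b(B)^4$. Let $N_M$ be the subgroup that fixes, as a set, each child of each part of weight greater than $M$. Its coordinate orbits have weight at most $M$. Descending through the forest, we get
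\[
\log[S:N_M]\le4\sum_{B:\,w(B)>M}\log b(B).
\]
Let $J=\lceil1+\log M_0+\frac19\log(n/\nu)\rceil$ and $M_1=2^JM_0$. Summing over $M=2^jM_0$ with $0\le j<J$,
\begin{align*}
\sum_M M\log[S:N_M]
&\le8\sum_i w(i)\sum_{B\ni i}\min\Big(1,\frac{M_1}{w(B)}\Big)\log b(B)\\
&\le8\sum_i w(i)\int_{w(i)}^\infty\min\Big(1,\frac{M_1}{u}\Big)\frac{du}{u}\\
&\le8W\big(1+\log M_1+\log(n/W)\big)\le80\ell\nu J .
\end{align*}
Here $i$ ranges over the coordinates of positive weight. The second line holds because $w(B)$ is $b(B)$ times the weight of a child, and the third uses Jensen's inequality. Hence some $M$ with $M_0\le M\le M_1=O_\ell((n/\nu)^{1/9})$ satisfies $\log[S:N_M]\le80\ell\nu/M$. By \eqref{eq:redN},
\[
r\ge\red(N_Mx)-\log[S:N_M]\ge\ell\nu/M=\Omega_\ell(\nu^{10/9}n^{-1/9}).\qedhere
\]
\end{proof}

\section{Mutual Information Near the Uniform Input}\label{sec:info}
In this section $d$ is small and $k=\lceil\log^2(1/d)\rceil$. Let $X$ be any random word of length $n$, let $Y=\BDC X$, and put
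\[
\Delta=\frac{I(X;Y)-I(U;\BDC U)}{n},\qquad
D=\frac{\KL(Y\|\BDC U)}{n}=\frac{H(\BDC U)-H(Y)}{n}.
\]
The last equality holds because $\BDC U$ is uniform given its length, and the law of the length does not depend on the input.

For $2\le\ell\le k+1$, let $F_\ell(x)=\mathbf 1[x_1=\dots=x_\ell]-2^{1-\ell}$, with $F_\ell(x)=0$ if $|x|<\ell$. For $i\le n-k-3$, let $b_{i,\ell}=\E F_\ell(X_i^n)$, and let $\tau_i$ be the total variation distance of the window $X_i^{i+k+3}$ from uniform. For larger $i$, set both to zero. Thus $|b_{i,\ell}|\le\tau_i$. Let $\beta_\ell$ and $\tau$ be the averages of $b_{i,\ell}$ and $\tau_i$ over $i\in[n]$. By \eqref{eq:shearer} and Pinsker's inequality,
\begin{equation}\label{eq:tau}
\KL(X\|U)=\tO(d)\,n\quad\Longrightarrow\quad\tau=\tO(\sqrt d).
\end{equation}

Let $f_\ell=\ell\log\ell-(\ell-1)\log(\ell-1)$ for $1\le\ell\le k$, and let $f_{k+1}=\hb(d)/d$. The differences $c_\ell=f_\ell-f_{\ell-1}$ satisfy $0<c_\ell\le\ell$. For $|x|>k$, let $f(x)=f_{\min(\ell,k+1)}$, where $\ell$ is the length of the first run of $x$, and let $\bar f=\E f(U)$. Then $f-\bar f=\sum_\ell c_\ell F_\ell$. We set $\beta=\sum_\ell c_\ell\beta_\ell$.

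The first lemma describes what an input gains from having long runs.

\begin{lem}\label{lem:gain}
We have
\[
\Delta\le d\beta-D+\tO(d^2\tau+d^4)+o_n(1).
\]
If every window $X_i^{i+k+3}$ has density at most $2$ with respect to the uniform law, then equality holds, with error terms of the same form.
\end{lem}
\begin{proof}
Let $\psi(x)=H(\omega_1\mid\BDC x)$. Given $x$ and $\omega_1^{i-1}$, knowing the output is the same as knowing the output of $x_i^n$. So the chain rule gives $H(\BDC x)=n\hb(d)-\sum_i\psi(x_i^n)$, and
\begin{equation}\label{eq:identity}
\Delta=\frac1n\sum_i\big(\E\psi(X_i^n)-\E\psi(U_i^n)\big)-D .
\end{equation}
Fix $x$ with $|x|\ge k+3$. Let $E$ be the event that at most three of its first $k+3$ bits are deleted, so that $\pr(E^c)=\tO(d^4)$. Let $Z$ be the first $k$ output bits on $E$, and a special symbol otherwise. The function $\phi(x)=H(\omega_1\mid Z)$ depends only on $x_1^{k+3}$, and
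\begin{equation}\label{eq:up}
\psi(x)\le\phi(x)+H(\mathbf 1_E)=\phi(x)+\tO(d^4).
\end{equation}

Call $x$ \emph{repetitive} if, for some $p\in\{1,2,3\}$, we have $x_j=x_{j+p}$ for at least $k/7$ consecutive indices $j\le k+3-p$. A uniform word is repetitive with probability $O(k2^{-k/7})=O(d^4)$. We claim that
\begin{equation}\label{eq:down}
\psi(x)\ge\phi(x)-\tO(d^4)\qquad\text{if $x$ is not repetitive.}
\end{equation}
Given a possible value $z\in\{0,1\}^k$ of $Z$, consider the offset sequences $0\le o_1\le\dots\le o_k\le3$ with $x_{j+o_j}=z_j$ for all $j$. They are closed under pointwise minima and maxima. The smallest and the largest have at most six jumps between them, so both are constant on some interval of at least $k/7$ indices. They must agree there, since $x$ is not repetitive. Thus there is a $j$ for which $z$ determines the input position $i=j+o_j$ of the $j$th output bit. The event $\{Z=z\}$ is then the intersection of an event depending on $\omega_1^i$ and an event depending on the later $\omega$'s. Given $Z=z$, the later $\omega$'s are therefore independent of $\omega_1$, and they determine the whole output. So $H(\omega_1\mid\BDC x,E)=H(\omega_1\mid Z,E)$, which proves \eqref{eq:down}.

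Finally, we claim that for every $x$,
\begin{equation}\label{eq:first}
\phi(x)=d\,f(x)+\tO(d^2).
\end{equation}
Replace the law of $\omega_1^{k+3}$ by the law that gives probability $d$ to each single deletion, and the remaining probability to no deletion. The total variation distance is $\epsilon=O(k^2d^2)$, so the conditional entropy of the bit $\omega_1$ changes by $O(\epsilon\log(1/\epsilon))$ \cite{af}. Suppose the first run of $x$ has length $\ell\le k$. The deletions that give the same $Z$ as deleting $x_1$ are exactly the $\ell$ deletions in this run, so the new conditional entropy is $\ell d\,\hb(1/\ell)=d\,f_\ell$. If $\ell>k$, then $Z$ is constant and the entropy is $\hb(d)=d\,f_{k+1}$. This proves \eqref{eq:first}.

By \eqref{eq:first}, the means of $\phi-d\,f$ at $X_i^n$ and at $U_i^n$ differ by $\tO(d^2\tau_i)$. Now apply \eqref{eq:up} to $X$ and \eqref{eq:down} to $U$ in \eqref{eq:identity}. Under the density assumption, $X_i^n$ is also repetitive with probability $O(d^4)$, so the roles can be exchanged.
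\end{proof}

The second lemma describes what long runs cost in output entropy. The cost is larger when the bias is concentrated on few positions.

\begin{lem}\label{lem:loss}
Let $2\le\ell\le k+1$, and let $\eta_\ell$ be the fraction of indices $i$ with $b_{i,\ell}\ne0$. For $0<\lambda\le1/\ell$ and any integer $T\in[d^{-1},d^{-3}]$,
\[
\lambda\beta_\ell\le D+\lambda^2\ell\,2^{1-\ell}\min\big\{1,\,3k\eta_\ell\sqrt{dT}\big\}+\tO(\lambda d\tau+1/T)+o_n(1).
\]
\end{lem}
\begin{proof}
Cut the input into blocks of length $T$, the last possibly shorter. The outputs of the blocks determine the whole output, and are determined by it together with their lengths. The entropy formula for $D$ therefore gives
\begin{equation}\label{eq:blocks}
\sum_{\text{blocks }X'}\KL(\BDC X'\|\BDC U)\le nD+\lceil n/T\rceil\log(T+1).
\end{equation}
Consider one block $X'$, and number its positions from $1$. Let $J$ be the set of $j\in[\,|X'|\,]$ within distance $k\sqrt{dT}$ of $(1-d)i$ for some position $i$ of the block with $b_{i,\ell}\ne0$. Let $\Phi(y)=\sum_{j\in J}F_\ell(y_jy_{j+1}\cdots)$.

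Summing over input positions, we have $\E\Phi(\BDC X')=\sum_ip_iv_i$. Here $p_i$ is the probability that bit $i$ survives and lands in $J$, and $v_i$ is the mean of $F_\ell$ on the word formed by $X'_i$ and the later survivors. The factors separate because the landing position depends only on $\omega_1^i$. If $b_{i,\ell}\ne0$, then $p_i\ge1-d-e^{-\Omega(k)}\ge1-2d$ by Bernstein's inequality.

Suppose $i$ is not among the last $k+3$ positions of the block. With probability $1-O(kd)$ the next $\ell-1$ bits survive, and then the conditional mean of $F_\ell$ is $b_{i,\ell}$. With probability $1-\tO(d^4)$ the next $\ell-1$ survivors lie within the next $k+3$ positions, and then the conditional mean is at most $\tau_i$ in absolute value. Hence $v_i=b_{i,\ell}+\tO(d\tau_i+d^4)$, and
\begin{equation}\label{eq:mean}
\E\Phi(\BDC X')=\sum_i\big(b_{i,\ell}+\tO(d\tau_i+d^4)\big)+O(k).
\end{equation}

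Now condition $\BDC U$ on its length. The terms of $\Phi$ in one residue class modulo $\ell$ are independent and centered, with variance at most $2^{1-\ell}$. By H\"older's inequality over the classes, and the bound $e^u\le1+u+u^2$ for $u\le1$,
\[
\log\E e^{\lambda\Phi(\BDC U)}\le\lambda^2\ell\,2^{1-\ell}|J| .
\]
The sets $J$ of all the blocks have total size at most $n\min\{1,3k\eta_\ell\sqrt{dT}\}$. Apply \eqref{eq:dv} to $\lambda\Phi$ in each block, sum, and use \eqref{eq:blocks} and \eqref{eq:mean}.
\end{proof}

\section{The Gap to Capacity}\label{sec:upper}
For the two converses, consider codes with vanishing error probability and limiting rate $R\ge\Cu$, and let $X$ be a uniform codeword. By Fano's inequality, $R\le\Cu+\Delta+o_n(1)$. By \eqref{eq:crude}, the redundancy is $\tO(d)n$ for large $n$.

\subsection{Geometrically Uniform Codes}
We show that $\Cg\le\Cu+o(d^2)$. By \eqref{eq:tau}, $\tau=\tO(\sqrt d)$. Apply Lemma~\ref{lem:loss} with $\lambda=d\,c_\ell\ell^2$ and $T=\lceil d^{-2.1}\rceil$, divide by $\ell^2$, and sum over $\ell$. Since $\sum_{\ell\ge2}\ell^{-2}<1$ and $c_\ell\le\ell$, Lemma~\ref{lem:gain} gives
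\[
\Delta\le d^2\sum_{\ell=2}^{k+1}\ell^5\,2^{1-\ell}\min\big\{1,\,3k\eta_\ell\sqrt{dT}\big\}+\tO(d^{2.1})+o_n(1).
\]
By Theorem~\ref{thm:local}, $\eta_\ell\le K_\ell\,\tO(d^{0.6})+o_n(1)$. After letting $n\to\infty$, the minimum is thus at most $\min\{1,K_\ell\,\tO(d^{0.05})\}$, whatever the sequence of codes. By dominated convergence, the sum tends to zero as $d\to0$.\hfill$\square$

\subsection{Linear Codes}
We show that $\Cl\le\Cu+\tO(d^3)$. A window of a linear code is uniform unless it contains the support of a nonzero dual codeword, and disjoint windows give linearly independent dual codewords. Hence $\tau=\tO(d)$.

The event $X_i=\dots=X_{i+\ell-1}$ is defined by $\ell-1$ homogeneous linear equations, so its probability is $2^{-j}$ for some $j\le\ell-1$. Thus each $b_{i,\ell}$ is either zero or at least $2^{1-\ell}$, and
\begin{equation}\label{eq:quantized}
0\le2^{1-\ell}\eta_\ell\le\beta_\ell .
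\end{equation}
Apply Lemma~\ref{lem:loss} with $\lambda=2d\,c_\ell\ell^2$ and $T=\lfloor d^{-3}k^{-12}\rfloor$. Since $3k\lambda\ell\sqrt{dT}\le6\ell^4k^{-5}\le1/2$, the term containing $\lambda^2$ is at most $\lambda\beta_\ell/2$. Therefore
\[
d\,c_\ell\beta_\ell\le D/\ell^2+\tO(d^3)+o_n(1).
\]
Summing over $\ell$ and using Lemma~\ref{lem:gain}, we get $\Delta\le\tO(d^3)+o_n(1)$.\hfill$\square$

\subsection{Unrestricted Codes \cite{km}}
We show that $C=\Cu+\kappa d^2+\tO(d^{5/2})$. Let $\Psi(x)=\sum_{i\le|x|-k}(f(x_i^{i+k})-\bar f)$. Up to a boundary term bounded in terms of $d$, this is a sum over the runs of $x$, in which a run of length $\ell$ contributes $g(\ell)=\sum_{j\le\ell}(f_{\min(j,k+1)}-\bar f)$. Decomposing words into runs shows that $\gamma=\lim\frac1n\log\E e^{d\Psi(U)}\ge0$ exists and solves the renewal equation
\[
\sum_{\ell\ge1}2^{-\ell}e^{d\,g(\ell)-\gamma\ell}=1 .
\]
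We have $g(\ell)=\tO(\ell)$, hence $\gamma=\tO(d)$, and also $\sum_\ell2^{-\ell}g(\ell)=0$. Taylor expansion gives $2\gamma=\frac12\sum_\ell2^{-\ell}(d\,g(\ell)-\gamma\ell)^2+\tO(d^3)$, and in particular $\gamma=\tO(d^2)$. Since $g(\ell)=\ell\log\ell-\bar f\ell$ for $\ell\le k$, and $\bar f=c+\tO(2^{-k})$, it follows that $\gamma=\kappa d^2+\tO(d^3)$.

Suppose $X$ maximizes the mutual information. Then $\tau=\tO(\sqrt d)$ by \eqref{eq:crude} and \eqref{eq:tau}. The computation leading to \eqref{eq:mean}, applied to the whole word with $J=[n]$, gives $\frac1n\E\Psi(Y)=\beta+\tO(d^{3/2})+o_n(1)$. By \eqref{eq:dv}, $\frac dn\E\Psi(Y)\le D+\gamma+o_n(1)$. Lemma~\ref{lem:gain} now gives $\Delta\le\gamma+\tO(d^{5/2})+o_n(1)$.

In the other direction, let $\pr(X=x)$ be proportional to $e^{d\Psi(x)}$. Flipping a bit changes $d\Psi$ by $\tO(d)$, so the windows have density $1+\tO(d)$. By data processing, $D\le\frac1n\KL(X\|U)=d\beta-\gamma+o_n(1)$. The equality case of Lemma~\ref{lem:gain} gives $\Delta\ge\gamma-\tO(d^3)-o_n(1)$.\hfill$\square$

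\section{Examples and Conjecture}\label{sec:examples}
We now give two linear inputs that beat the uniform one, which completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:linear}. A standard random coding argument turns such inputs into codes.

\begin{lem}\label{lem:coding}
If $V$ is uniform on a subspace of $\F_2^b$, then $b\,\Cl\ge I(V;\BDC V)-\log(b+1)$.
\end{lem}
\begin{proof}
Let $I=I(V;\BDC V)$, and let $\iota(v;y)=\log\frac{\pr(\BDC v=y)}{\pr(\BDC V=y)}$, with $\iota=-\infty$ if the numerator vanishes. We may assume that $I>\log(b+1)+2\epsilon$ for some $\epsilon>0$. Say that a word \emph{matches} $v_1\dots v_t$ if it has a prefix $y_1\dots y_t$ with all $|y_a|\le b$ and $\sum_a\iota(v_a;y_a)\ge t(I-\epsilon)$. Let $V_1,\dots,V_t$ be independent copies of $V$. By the law of large numbers, $\BDC(V_1\dots V_t)$ matches $V_1\dots V_t$ with probability tending to one. By Markov's inequality and a union bound over the lengths $|y_a|$, every fixed word $z$ satisfies
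\begin{equation}\label{eq:match}
\pr(z\text{ matches }V_1\dots V_t)\le(b+1)^te^{-t(I-\epsilon)}.
\end{equation}
Encode $\lfloor t(I-\log(b+1)-2\epsilon)/\log2\rfloor$ bits by a uniformly random linear map into the $t$th power of the subspace. Decode to the unique nonzero message whose codeword is matched. Distinct nonzero messages have independent uniform codewords, so the expected average error tends to zero. A linear map with error less than $1/2$ is injective. Finally, let $\epsilon\to0$.
\end{proof}

In particular, $\Cl\ge\Cu+\limsup_n\Delta$ for any sequence of inputs that are uniform on subspaces.

\subsection{Sparse Repetitions}
We show that $\Cl\ge\Cu+\Omega(d^3)$ as $d\to0$. Let $p\ge d^{-2}$ be an integer, and let $X$ be uniform subject to $X_{ap}=X_{ap+1}$ for all $a\ge1$. The windows have density at most $2$, and $\tau=\tO(d^2)$. Also $\beta_2=1/(2p)+o_n(1)$ and $c_2=2\log2$. By \eqref{eq:quantized} and Lemma~\ref{lem:gain},
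\begin{equation}\label{eq:rep}
\Delta\ge\frac{d\log2}{p}-D-\tO(d^4)-o_n(1).
\end{equation}

To bound $D$, extend $X$ to an infinite word, and let $Z$ be the first $m=\lfloor(1-d)n\rfloor$ output bits. Since $H(Z\mid Y)=o(n)$, we have $nD\le\KL(Z\|U)+o(n)$. Let $J$ be the set of $j$ such that output bits $j$ and $j+1$ come from a repeated pair. Given the deletions, $Z$ is uniform subject to $Z_j=Z_{j+1}$ for $j\in J\cap[m-1]$. Relative entropy is at most the logarithm of the second moment of the density. So, with $J'$ an independent copy of $J$,
\[
\KL(Z\|U)\le\log\E\,2^{|J\cap J'\cap[m-1]|}=\log\sum_{A\subseteq[m-1]}\pr(A\subseteq J)^2 .
\]
By periodicity, $J$ is a delayed renewal process. Let $u(j)=\pr(j_0+j\in J\mid j_0\in J)$. Then $\pr(A\subseteq J)$ is at most the product of $u$ over the gaps of $A$. Suppose that $\xi>0$ satisfies
\begin{equation}\label{eq:pin}
\sum_{j\ge1}u(j)^2e^{-\xi j}\le1/2 .
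\end{equation}
Then the sum over $A$ is at most $1+2me^{\xi m}$, and so $D\le\xi+o_n(1)$.

We have $u(1)=0$. For $j\ge2$, a renewal at distance $j$ requires a sum of $j-1$ independent geometric variables to lie in a given residue class modulo $p$. This sum is log-concave with variance at least $d(j-1)$, so its law is unimodal with maximum $O((dj)^{-1/2})$. Hence $u(j)\le v(j):=1/p+K_0(dj)^{-1/2}$, with $K_0$ absolute. The $a$th subsequent pair, if it survives, lands at distance $2+\mathrm{Bin}(ap-2,1-d)$. This is at least $ap/2$ except with probability $e^{-\Omega(ap)}$. Since $v$ is decreasing, the sum in \eqref{eq:pin} is at most
\[
\sum_ju(j)v(j)e^{-\xi j}\le\sum_{a\ge1}v(ap/2)\,e^{-\xi ap/2}+e^{-\Omega(p)}
=O\Big(\frac1{\xi p^2}+\frac1{p\sqrt{d\xi}}\Big)+e^{-\Omega(p)} .
\]
So \eqref{eq:pin} holds for $\xi=K_1/(dp^2)$, with $K_1$ a large absolute constant. Taking $p=\lceil2K_1/d^2\rceil$ in \eqref{eq:rep}, we obtain
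\[
\Cl-\Cu\ge\big(\log2-\tfrac12\big)\,d/p-\tO(d^4)=\Omega(d^3).\tag*{$\square$}
\]

\subsection{Sparse Runs of Zeros}
We now fix any $d\in(0,1)$ and show that $\Cl>\Cu$. Let $a_n=H(\BDC U\mid U)$ for inputs of length $n$. This sequence is subadditive, so $\alpha=\lim a_n/n$ exists and $a_n\ge\alpha n$. When $x_1\ne x_2$, the first bit of $\BDC x$ equals $x_1$ with probability $1$ if $\omega_1=0$, and with probability at most $d$ if $\omega_1=1$. The chain rule preceding \eqref{eq:identity} therefore gives $\alpha>0$. We claim that
\begin{equation}\label{eq:excess}
a_n=\alpha n+o(\log n).
\end{equation}

For a uniform input of length $2n$, let $j_0$ be the number of survivors in its first half. Then $e_n:=2a_n-a_{2n}=H(j_0\mid U,\BDC U)$, and $a_n-\alpha n=\sum_{j\ge0}2^{-j-1}e_{2^jn}$. So it suffices to prove that $e_n=o(\log n)$.

Jeong and Pernice proved that $\Cu(d)>0$ for all $d<1$ \cite[Corollary 1.2]{jp}. We may therefore use the matching rule of Lemma~\ref{lem:coding} with $V$ uniform on $\F_2^b$, for a large fixed $b$. Take $t=\lceil(2/\epsilon)\log n\rceil$, and test each suffix of the output against the $tb$ input bits that follow the midpoint. The suffix after position $j_0$ matches with probability $1-o_n(1)$. A test at distance at least $tb$ from $j_0$ reads only the output of the input before these $tb$ bits, or only the output of the input after them. Both outputs are independent of the $tb$ bits. By \eqref{eq:match} and a union bound, the probability that any such test succeeds is $O(1/n)$. Fano's inequality gives $e_n\le\log(4tb)+o(\log n)=o(\log n)$, proving \eqref{eq:excess}.

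Now let $T$ be large and $s=\lfloor\frac14\log_2T\rfloor$. Consider a block $V=U'0^sU''$, where $U'$ and $U''$ are independent uniform words of length $T$. By \eqref{eq:excess}, as $T\to\infty$,
\[
H(\BDC V\mid V)\le2a_T+\log(s+1)=\alpha(2T+s)-\alpha s+o(s).
\]
Let $N'$, $N_0$ and $N''$ count the survivors in the three parts. Given $N_0$ and $N'+N''$, the output is uniform except for $N_0$ zeros at the random offset $N'$. Let $\widetilde N$ be a conditionally independent copy of $N'$. The conditional density of the output has second moment at most $1+2^s\pr(|N'-\widetilde N|<s\mid N'+N'')$. The largest atom of the hypergeometric law of $N'$ given $N'+N''$ has mean $O_d(T^{-1/2})$. By convexity of relative entropy,
\[
\KL(\BDC V\|\BDC U)=O_d(2^ss\,T^{-1/2})\to0 .
\]
Let $X$ be a concatenation of independent copies of $V$. It is uniform on a subspace. Both $H(Y\mid X)$ and $\KL(Y\|\BDC U)$ are at most the sums of their values on the blocks. Hence $\Delta\ge(\alpha s-o(s))/(2T+s)$, which is positive for a large fixed $T$. Lemma~\ref{lem:coding} finishes the proof.\hfill$\square$

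\medskip
Our converse uses the smallness of $d$ twice: to know that a good code has small redundancy, and to expand the conditional entropy. We expect its conclusion to hold without this restriction, but we have no proof, even for linear codes.

\begin{conj}
$\Cg(d)<C(d)$ for every $d\in(0,1)$.
\end{conj}

\begin{thebibliography}{99}
\bibitem{elias} P. Elias, ``Coding for noisy channels,'' \emph{IRE Convention Record}, part 4, 1955.
\bibitem{pernice} F. Pernice, ``On the symmetries of the deletion channel,'' arXiv:2202.03633, 2022.
\bibitem{polyanskiy} Y. Polyanskiy, ``Saddle point in the minimax converse for channel coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{est} P. L. Erd\H{o}s, P. Sziklai, and D. C. Torney, ``A finite word poset,'' \emph{Electron. J. Combin.}, vol. 8, no. 2, R8, 2001.
\bibitem{forney} G. D. Forney, ``Geometrically uniform codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 37, 1991.
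\bibitem{afc} K. A. S. Abdel-Ghaffar, H. C. Ferreira, and L. Cheng, ``On linear and cyclic codes for correcting deletions,'' in \emph{Proc. ISIT}, 2007.
\bibitem{cghl} K. Cheng, V. Guruswami, B. Haeupler, and X. Li, ``Efficient linear and affine codes for correcting insertions/deletions,'' arXiv:2007.09075, 2020.
\bibitem{polar} I. Tal, H. D. Pfister, A. Fazeli, and A. Vardy, ``Polar codes for the deletion channel: weak and strong polarization,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.
\bibitem{km} Y. Kanoria and A. Montanari, ``Optimal coding for the deletion channel with small deletion probability,'' arXiv:1104.5546, 2011.
\bibitem{ahlswede} R. Ahlswede, ``Group codes do not achieve Shannon's channel capacity for general discrete channels,'' \emph{Ann. Math. Statist.}, vol. 42, 1971.
\bibitem{lacoin} H. Lacoin, ``New bounds for the free energy of directed polymers in dimension $1+1$ and $1+2$,'' \emph{Comm. Math. Phys.}, vol. 294, 2010.
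\bibitem{jp} R. Jeong and F. Pernice, ``The random subsequence model and uniform codes for the deletion channel,'' arXiv:2604.07234, 2026.
\bibitem{dobrushin} R. L. Dobrushin, ``Shannon's theorems for channels with synchronization errors,'' \emph{Probl. Inf. Transm.}, vol. 3, no. 4, 1967.
\bibitem{rv} A. Razborov and E. Viola, ``Real advantage,'' \emph{ACM Trans. Comput. Theory}, vol. 5, 2013.
\bibitem{mnv} R. Meka, O. Nguyen, and V. Vu, ``Anti-concentration for polynomials of independent random variables,'' arXiv:1507.00829, 2015.
\bibitem{palfy} P. P. P\'alfy, ``A polynomial bound for the orders of primitive solvable groups,'' \emph{J. Algebra}, vol. 77, 1982.
\bibitem{wolf} T. R. Wolf, ``Solvable and nilpotent subgroups of $GL(n,q^m)$,'' \emph{Canad. J. Math.}, vol. 34, 1982.
\bibitem{af} R. Alicki and M. Fannes, ``Continuity of quantum conditional information,'' \emph{J. Phys. A}, vol. 37, 2004.
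\bibitem{maroti} A. Mar\'oti, ``On the orders of primitive groups,'' \emph{J. Algebra}, vol. 258, 2002.
\bibitem{dm} J. D. Dixon and B. Mortimer, \emph{Permutation Groups}. Springer, 1996.
\bibitem{harper} L. H. Harper, ``Optimal numberings and isoperimetric problems on graphs,'' \emph{J. Combin. Theory}, vol. 1, 1966.
\bibitem{lev} V. I. Levenshtein, ``Efficient reconstruction of sequences from their subsequences or supersequences,'' \emph{J. Combin. Theory Ser. A}, vol. 93, 2001.
\end{thebibliography}

\section{Appendix}
We begin with two lemmas for Proposition~\ref{prop:reduce}. The first uses Mar\'oti's theorem that a primitive group of degree $m$ that does not contain the alternating group $A_m$ has order less than $50\,m^{\sqrt m}$ \cite{maroti}. Its use of prime cycles and commutators goes back to Jordan and Bochert (see \cite{dm}).

\begin{lem}\label{lem:cells}
For every $\epsilon>0$ there is $K\ge2$ with the following property. Every $G\le\Iso_n$ has a subgroup $H$ of index at most $e^{\epsilon n}$, whose coordinate orbits of size greater than $K$ can be grouped into \emph{components} such that:
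\begin{enumerate}
\item Each component is divided into some number $m$ of \emph{cells}, of a common size $L\le K\log^2m$, which $H$ permutes transitively.
\item Let $p>K$ be a prime larger than the size of every cell. In a component with $m\ge2p$, the cells can be identified with one another by isometries, in such a way that $H$ contains every even permutation of these cells, acting trivially outside the component.
\end{enumerate}
\end{lem}
\begin{proof}
Choose $H\le G$ to maximize $\log|H|+\epsilon\sum_{i\in[n]}|Hi|^{-1/2}$. Comparison with $G$ gives the bound on the index. Divide each nontrivial coordinate orbit into $m\ge2$ blocks of some size $b$, on which $H$ induces a primitive group $P$. Comparing $H$ with the kernel of this action gives
\[
m\log m\ge\log|P|\ge\epsilon mb\big(b^{-1/2}-(mb)^{-1/2}\big)\ge\epsilon m\sqrt b/4 .
\]
If $P$ does not contain $A_m$, then Mar\'oti's theorem bounds $m$ in terms of $\epsilon$. If $m$ is bounded, then so is $b$. So for large $K$, every orbit of size greater than $K$ has $m\ge7$ and $P\in\{A_m,S_m\}$.

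Put two such orbits in the same component if their kernels coincide. Every automorphism of $A_m$ or $S_m$ is induced by $S_m$, so the actions on blocks within a component are equivalent. Join corresponding blocks into cells. Comparing $H$ with the common kernel gives $m\log m\ge\frac{\epsilon m}4\sum\sqrt b\ge\frac{\epsilon m}4\sqrt L$, where the sum is over the orbits of the component. This proves (1).

Fix a component. The kernel of any other component has a nontrivial image in $P$, since otherwise $P$ would be a proper nonabelian quotient of some $A_{m'}$ or $S_{m'}$ with $m'\ge7$. This image is normal, so it contains $A_m$. If the images of two normal subgroups contain $A_m$, then so does the image of their commutator, and hence that of their intersection. Thus any $p$-cycle of cells is induced by an element that fixes all the cells of the other components. Replace this element by a power that has $p$-power order and induces the same cycle. Since $p$ does not divide $|\Iso_s|$ for $s<p$, the new element moves nothing outside its $p$ cells.

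Take two such elements whose cycles share exactly one cell. Their commutator $\sigma_3$ has order three, cyclically permutes three cells, say $1\to2\to3$, and moves nothing else. For $j>3$, conjugate it by a $p$-cycle element that avoids cells $1$ and $2$ and takes cell $3$ to cell $j$. This gives an element $\sigma_j$ of order three on cells $1,2,j$, with the same map from cell $1$ to cell $2$. Identify all the cells by means of the $\sigma_j$. The $\sigma_j$ then become the $3$-cycles $(1\,2\,j)$, which generate $A_m$. This proves (2).
\end{proof}

\begin{lem}\label{lem:harper}
Let $O\subseteq\{0,1\}^L$ be nonempty, let $t\le L$ be a positive integer, and let $O^+$ be the set of words within distance $t$ of $O$. Then, uniformly as $L\to\infty$,
\[
\red(O)\ge\red(O^+)+2t\sqrt{\red(O^+)/L}-o(L).
\]
\end{lem}
\begin{proof}
Let $j$ be the largest radius, at most $L$, of a Hamming ball with at most $|O|$ words. Harper's theorem \cite{harper} says that $O^+$ is at least as large as a ball of radius $j+t$. A ball of radius $uL$ has redundancy $LR(u)+O(\log L)$, where $R(u)=\log2-\hb(\min(u,1/2))$. On $(0,1/2)$ we have $R(u)\le4(1/2-u)^2$ and $-R'(u)\ge4(1/2-u)$, so $\sqrt R$ has slope at most $-1$. With $R^+=R((j+t)/L)$, this gives $R(j/L)\ge R^++2(t/L)\sqrt{R^+}$, and the lemma follows.
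\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
Write the code as $Gx$. Let $\theta=1/(2\log(1/d))$ and $\rho=\theta\log n$, and fix $\epsilon>0$. We pass to smaller and smaller subgroups of $G$. Each passage increases the redundancy of the orbit of $x$ by at most the logarithm of the index.

\emph{Step 1: minimum distance.} Consider the sets of fewer than $\rho$ coordinates that occur as the set where $x$ differs from another codeword, and take a maximal disjoint family of them. Suppose it has at least $\sqrt n$ members. By symmetry, every codeword then has such a family. Since $d^\rho=n^{-1/2}$, some member is deleted entirely with probability at least $1-1/e$. On this event, even a decoder that is told the deleted positions errs with probability at least $1/2$. This contradicts the error bound $1/4$.

So the family covers at most $\rho\sqrt n$ coordinates. The subgroup that moves none of them has index at most $(2n)^{\rho\sqrt n}=e^{o(n)}$. By maximality of the family, the orbit of $x$ under this subgroup has minimum distance at least $\rho$. Replace $G$ by a minimal subgroup of it that is transitive on this orbit. The kernel of the action on the orbit lies in every maximal subgroup, since a maximal subgroup that did not contain it would be transitive. So the kernel lies in the Frattini subgroup, and is nilpotent. An element that moves fewer than $\rho$ coordinates fixes every word of the orbit. We conclude that:
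\begin{itemize}
\item[$(*)$] $Gx$ has minimum distance at least $\rho$, and the elements of $G$ that move fewer than $\rho$ coordinates lie in a solvable normal subgroup.
\end{itemize}
This property passes to all subgroups.

\emph{Step 2: large alternating groups.} Apply Lemma~\ref{lem:cells} to get $H\le G$. Choose a prime $p\in(K\log^2n,2K\log^2n]$, and call a component \emph{large} if $m\ge2p$. In a large component, the $3$-cycles of cells generate $A_m$, so $(*)$ gives $3L\ge\rho$. Let $H_0$ be the kernel of the action of $H$ on the cells of all the large components. Its index may be large, so we compare $|H_0x|$ with $|Hx|$ directly.

Fix a large component, and let $x^{(1)},\dots,x^{(m)}\in\{0,1\}^L$ be the contents of its cells. Each $h\in H_0$ acts on it as a tuple $(h_1,\dots,h_m)\in\Iso_L^m$. Let $\Gamma\le\Iso_L$ be generated by all the elements $h_a^{-1}h_b$ with $h\in H_0$. We call the orbit $O_a=\Gamma x^{(a)}$ the \emph{type} of cell $a$. Since $h_a\in h_1\Gamma$, the projection of $H_0x$ to the component has at most $|\Iso_L|\prod_a|O_a|$ words. As $\log|\Iso_L|=o(mL)$, we get
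\begin{equation}\label{eq:kernel}
\red(H_0x)\ge\sum_a\red(O_a)-o(n),
\end{equation}
where the sum is over the cells of all the large components.

The commutator of $h\in H_0$ with a suitable $3$-cycle moves at most three cells, and acts as $h_a^{-1}h_b$ on one of them. Conjugating by even permutations, we can place this cell anywhere, while keeping the other two away from any three given cells. By taking products, we see that $H_0$ realizes any prescribed elements of $\Gamma$ on any four cells. This has two consequences.

First, if three cells have the same type, then some $h\in H_0$ makes their contents equal. If $\pi$ is a $3$-cycle of these cells, then $h^{-1}\pi h$ fixes $x$. So the stabilizer $H_x$ induces at least the product of the alternating groups on the classes of cells of equal type. Let $y_a=\log(m/m_a)$, where $m_a$ is the size of the class of cell $a$ in its component. The entropy bound for multinomial coefficients gives
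\begin{equation}\label{eq:cost}
\red(H_0x)-\red(Hx)=\log[H:H_0H_x]\le\sum_a(y_a+\log2)=\sum_ay_a+o(n).
\end{equation}

Second, call two cells of a component \emph{close} if their types are distinct but at Hamming distance less than $\rho/4$. Suppose a component had two disjoint close pairs. Choose $h\in H_0$ realizing both distances, and let $\pi$ exchange the cells within each pair. Then $hx$ and $\pi hx$ are distinct words at distance less than $\rho$, contrary to $(*)$. So after discarding at most two cells of the component, no close pair remains. With $t=\lfloor\rho/9\rfloor$, the remaining distinct types have disjoint $t$-neighborhoods $O_a^+$. Summing over the remaining cells,
\[
\sum_a\big(y_a-\red(O_a^+)\big)_+\le\sum_ae^{y_a-\red(O_a^+)}\le m .
\]
We may thus replace $\red(O_a^+)$ by $y_a$ in Lemma~\ref{lem:harper}, at a total cost of $o(mL)$. The discarded cells also cost $o(mL)$. Since $2t\ge\frac\theta5\log n\ge\frac\theta5y_a$ for large $n$, each large component satisfies
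\[
\sum_a\big(\red(O_a)-y_a\big)\ge\sum_a2t\sqrt{y_a/L}-o(mL)\ge\frac\theta5\sum_aL\,(y_a/L)^{3/2}-o(mL).
\]
By \eqref{eq:kernel} and \eqref{eq:cost}, the left sides sum over the large components to at most $\red(Hx)+o(n)\le(\delta+\epsilon)n+o(n)$. The cell sizes sum to at most $n$, so H\"older's inequality gives $\sum_ay_a\le(5(\delta+\epsilon)/\theta)^{2/3}n+o(n)$. By \eqref{eq:cost},
\begin{equation}\label{eq:H0}
\red(H_0x)\le\big(\delta+\epsilon+(5(\delta+\epsilon)/\theta)^{2/3}\big)n+o(n).
\end{equation}

\emph{Step 3: smaller alternating groups.} The coordinate orbits of $H_0$ have size $O_\epsilon(\log^4n)$. Apply Lemma~\ref{lem:cells} to $H_0$, to get a subgroup $H'$ of index at most $e^{\epsilon n}$. Its components have $m=O_\epsilon(\log^4n)$, so its cells have size $O_\epsilon((\log\log n)^2)$, and we can choose a prime $p'$ of this order as in the lemma. By $(*)$, a component with at least $2p'$ cells would have $3L\ge\rho$, which is impossible for large $n$. So every coordinate orbit of $H'$ has size at most $s=O_\epsilon((\log\log n)^4)$.

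\emph{Step 4: the remaining nonabelian factors.} For each coordinate orbit $B$ of $H'$, let $N_B$ be the normal subgroup of elements that move no coordinate of $B$. Fix a chief series of $H'/N_B$. This group has order at most $2^{s^2}$, so the series has at most $s^2$ factors. Let $Q$ be a nonabelian one. The image of any normal subgroup of $H'$ either covers or avoids $Q$. Since $Q$ is perfect, if two normal subgroups cover it, then so does their commutator, and hence their intersection.

Call an orbit $B'$ \emph{linked} to $Q$ if the image of $N_{B'}$ avoids $Q$. The intersection of the $N_{B'}$ over the unlinked orbits covers $Q$, so it is not solvable. It moves only coordinates of linked orbits. By $(*)$, at least $\rho/s$ orbits are linked to $Q$.

Select each orbit independently with probability $\rho^{-1/2}$. Then also select every orbit $B$ that has a nonabelian factor $Q$ with no linked orbit selected. Let $S$ be the intersection of the $N_B$ over all selected orbits. Its image in each $H'/N_B$ avoids every nonabelian factor of the series, so $S$ is solvable. Moreover,
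\[
\E\log[H':S]\le ns^2\big(\rho^{-1/2}+s^2e^{-\sqrt\rho/s}\big)=o(n).
\]
So some choice of $S$ has $\red(Sx)\le\red(H_0x)+\epsilon n+o(n)$. Since $\epsilon$ was arbitrary, \eqref{eq:H0} proves the proposition.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
Reversal and complementation belong to the group. Conversely, let $g$ be in the group, with output bijection $h$. The support of $\BDC x$ is the set of subsequences of $x$, and $h$ carries the support for $gx$ to the support for $x$. Since bijections preserve inclusions of sets, $g$ is an automorphism of the subsequence order. These automorphisms are known \cite{est}, and we recall the short argument.

After composing with complementation if necessary, $g$ fixes $0$ and $1$, and hence $00$ and $11$. After composing with reversal if necessary, it also fixes $01$ and $10$. A word of length $n\ge3$ is determined by its set of subsequences of length $n-1$. Indeed, this set has one element per run, distinct words share at most two such subsequences \cite{lev}, and the words with at most two runs are distinguished by inspection. By induction on the length, $g$ is the identity.
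\end{proof}

\end{document}
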